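# The Bit Cost of High-Accuracy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients get cheaper as their precision is lowered, so a natural cost for a training run is the total precision, in bits, of its gradient evaluations. On a strongly convex sum of $N$ losses with condition number $\kappa$, the HALP algorithm of De Sa et al. reaches $\ell$ bits of accuracy at cost $O(N\ell^2+\kappa\ell\log\kappa)$. We determine the best possible cost. At high accuracy and in high dimension, for $2\le N\le\kappa\le 2^{\mathrm{poly}(N)}$, it is
$$\Theta\Big(\sqrt{N\kappa}\,\ell\log N+N\ell\log\frac{\ell}{\log N}\Big).$$
We also give a tight bound for $\kappa<N$. For the remaining $\kappa$ our bounds match up to a factor $2^{O(\log^*\kappa)}$. The algorithm applies bit centering at many scales at once. The lower bound holds for every randomized algorithm that chooses its precisions adaptively, even on ridge regression. As an application, regularized logistic regression with $d$ features can be trained to $\ell$ bits in $\tilde O(d(N+\sqrt{N\kappa})\ell)$ bit operations.

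## 1 Introduction

Consider the training problem
$$\text{minimize } f(w)=\frac1N\sum_{i=1}^N f_i(w)\quad\text{over } w\in\mathbb R^d, \tag{1}$$
with smooth convex losses $f_i$ and condition number $\kappa$. We want an objective gap of $\epsilon=2^{-\ell}$. Classical complexity theory counts the gradient evaluations this takes. De Sa et al. [1] used a finer measure, suited to low-precision hardware, in which an operation on $b$-bit numbers costs $b$. Their algorithm HALP combines SVRG [2] with *bit centering*: it stores the iterate as a short offset from a full-precision center, and moves the center once per epoch.

HALP pays for precision in two places. Every new center needs a pass over the data at $\Theta(\ell)$ bits, which makes the total quadratic in $\ell$. Every inner step needs about $\log\kappa$ bits, a dependence that [1] suggests is needed for linear convergence. This raises the question of how much precision training requires in total, whatever the algorithm.

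We answer it. All logarithms are in base 2. Define
$$P=\frac{N+\sqrt{N\kappa}}{\log(2+N/\kappa)},\qquad \mathcal B=P\ell\log(2N)+N\ell\log\frac{\ell}{\log(2N)}. \tag{2}$$
Here $P\ell$ is the number of gradients that the best methods use in exact arithmetic. **The optimal bit cost is $\Theta(\mathcal B)$ whenever $\log\kappa\le(2N)^{O(1)}$, and it is within a factor $2^{O(\log^*\kappa)}$ of $\mathcal B$ for every $\kappa$.**

| Algorithm | Total bit cost |
|---|---|
| SVRG at full precision [2] | $O((N+\kappa)\ell^2)$ |
| Katyusha at full precision [3] | $O(\sqrt{N\kappa}\,\ell^2)$ |
| HALP [1] | $O(\kappa\ell\log\kappa+N\ell^2)$ |
| **Nested centering** (Theorem 2) | $O(\sqrt{N\kappa}\,\ell\log N+N\ell\log(\ell/\log N))$ |
| **Any algorithm** (Theorem 4) | $\Omega(\sqrt{N\kappa}\,\ell\log N+N\ell\log(\ell/\log N))$ |

*Table 1: Cost of reaching gap $2^{-\ell}$ when $2\le N\le\kappa\le2^{\mathrm{poly}(N)}$ and $\ell\gtrsim\log\kappa$. As in [1], factors of the dimension are omitted.*

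The first term of (2) says that a typical gradient needs $\log N$ bits, however much larger $\kappa$ is. The second comes from a rule that holds at all scales $\log N\lesssim b\lesssim\ell$ at once: every $b$ bits of progress require a pass at about $b$ bits of precision. The paper is organized as follows.

- Section 3 defines the cost model and gives an accelerated method that works around one center.
- Section 4 introduces *nested centering* and gives the upper bound. For losses with Lipschitz Hessians, it also gives a running time in bit operations that is nearly linear in $\ell$.
- Section 5 gives the matching lower bound, and shows that unbiased rounding does not evade it.

## 2 Related work

**Finite sums.** Katyusha [3] uses $O((N+\sqrt{N\kappa})\ell)$ exact gradients, and Hannah et al. [4] found the logarithmic speedup for $N\gg\kappa$. Lower bounds on the number of gradients appear in [4, 5, 6]. They do not charge for precision. Our inner loop adapts the coupling of [7] and the weights of [8]. We also use the accelerated proximal scheme of Monteiro and Svaiter [9] and recursive regularization [10, 11].

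**Paying for accuracy.** Van Dessel and Glineur [12] optimize accuracy schedules for given methods. Paing and Jacot [13] obtain optimal exponents when a $b$-bit gradient costs $2^{\gamma b}$ with $\gamma>2$. There, a single evaluation at the final accuracy is essentially the whole cost. With a linear price, every scale contributes. Tsitsiklis and Luo [14] and Basu et al. [15] count the bits communicated about gradients, and do not charge for the precision needed to compute them.

**Variable-precision linear algebra.** Our outer precision schedule is the one in Kiełbasiński's binary cascade refinement for linear systems [16]. The same pattern underlies online multiplication [17]. We extend it to nonlinear stochastic optimization and prove that it cannot be improved. The bit complexity of linear systems is studied further in [18, 19].

**Random instances.** Conditioning on the unexplored part of a random matrix is an established way to bound the number of exact matrix-vector products [20, 21]; see also [22]. Our new ingredients are a decomposition of the data into independent bit planes and a recurrence that tracks all planes together. We know of no earlier tight bound on the total precision needed for (1).

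## 3 Warmup: Acceleration around one center

We assume that each $f_i$ is convex with an $L$-Lipschitz gradient, that $f$ is $\mu$-strongly convex, and that a bound on the norm of the minimizer $w^*$ is known. After rescaling, $L=1$, $\mu=1/\kappa$ and $\|w^*\|\le1$. Throughout, $\kappa\ge2$ and $\ell\ge C_0\log(2N\kappa)$ for a large absolute constant $C_0$. The letters $c,C$ denote positive absolute constants. We write $\Delta_F(w)=F(w)-\min F$. The goal is an output $w$ with $\mathbb E\Delta_f(w)\le\epsilon$.

**Cost model.** An algorithm learns about $f$ through two kinds of calls. In each it chooses the index, the points and an integer precision $b\ge1$, and it pays $b$.

- A *plain call* returns $\nabla f_i(x)$ with Euclidean error at most $2^{-b}(1+\|x\|)$.
- A *centered call* returns $\nabla f_i(y)-\nabla f_i(x)$ with error at most $2^{-b}\|y-x\|$.

The errors are otherwise arbitrary. They may depend on the past and on the current call, but not on future random choices. A centered call abstracts bit centering, since its error scales with the offset. Section 4 shows how to build it from two plain calls when the Hessians are Lipschitz. A *$b$-bit pass from $x$ to $y$* averages the $N$ centered calls at these points, and costs $Nb$.

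**Centered problems.** Given a center $\tilde w$, a vector $\tilde g$ and a *level* $\chi\in[1,\kappa]$, define
$$F(w)=f(w)+\langle\tilde g-\nabla f(\tilde w),w\rangle+\tfrac12(1/\chi-\mu)\|w-\tilde w\|^2 .$$
We ignore additive constants. The function $F$ is $1/\chi$-strongly convex, and $\nabla F(\tilde w)=\tilde g$ is known exactly. Its components $F_i$, obtained by adding the same two terms to $f_i$, are convex with 2-Lipschitz gradients. A centered call to $f_i$ gives one to $F_i$ with the same error. We write $x^*$ for the minimizer of $F$.

**Algorithm.** As in HALP, we use $\|\tilde w-x^*\|\le\chi\|\tilde g\|$ to confine the iterates to a small region.

> **Algorithm 1: Centered accelerated SVRG**
>
> **given:** a centered problem $F$, a weight $A\ge1$, a number of epochs $S$, and a precision $b$.
>
> Let $\Omega$ be a ball about $\tilde w$ of radius $r\in[\chi\|\tilde g\|,2\chi\|\tilde g\|]$. Set $x\leftarrow\tilde w$ and $z\leftarrow\tilde w$.
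>
> **repeat** $S$ times:
> 1. Set $A^+\leftarrow A+\sqrt{AN}$, $\ \theta\leftarrow1-A/A^+$ and $\eta\leftarrow\frac14\sqrt{A/N}$.
> 2. Set $g\leftarrow\tilde g+(b\text{-bit pass for }F\text{ from }\tilde w\text{ to }x)$.
> 3. **for** $t=1$ **to** $4N$:
>    - sample $i$ uniformly, and set $y\leftarrow(1-\theta)x+\theta z$;
>    - set $v\leftarrow g+(b\text{-bit estimate of }\nabla F_i(y)-\nabla F_i(x))$;
>    - set $z\leftarrow\Pi_\Omega(z-\eta v)$, then $x_t\leftarrow(1-\theta)x+\theta z$.
> 4. Set $x\leftarrow\frac1{4N}\sum_tx_t$ and $A\leftarrow A^+$.
>
> **return** $x$

**Theory.** We need two guarantees, one in terms of the initial gap and one in terms of the initial distance.

**Theorem 1.** *Run Algorithm 1 with $b=\lceil C\log(2N\chi)\rceil$.*

*(a) With $A=\chi$ and $S=\lceil96\sqrt{1+2\chi/N}\rceil$, it makes $O(N+\sqrt{N\chi})$ calls, and*
$$\mathbb E\Delta_F(x)\le\tfrac1{32}(2+N/\chi)^{-1/2}\Delta_F(\tilde w).$$

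*(b) With $A=1$ and a suitable $S$, it makes $O(N\log(2N)+\sqrt{N\chi})$ calls, and*
$$\mathbb E\Delta_F(x)\le10^{-4}\,\frac{\|\tilde w-x^*\|^2}{2\chi}. \tag{3}$$

*Both bounds still hold if every $v$, $z$ and $x$ has a further rounding error $O(2^{-b}r)$, provided $z$ and $x$ stay in $\Omega$.*

Restarting this method from full-precision gradients would still cost about $N\ell^2$ for the restarts, and $\log(N\kappa)$ bits for each inner step. The next section reduces both costs.

## 4 Nested centering: Training at the optimal bit cost

**Centering the centers.** The gradient at a new center can itself be computed relative to an earlier center. If we always used the previous center, early rounding errors would persist and eventually swamp the gradient. If we always used the origin, every pass would need high precision. We therefore arrange the centers in a binary tree. Let $s(k)$ be the largest power of two dividing $k$. Center $k$ refers back to center $k-s(k)$, and its gradient is computed accurately enough to serve for about $s(k)$ more rounds.

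**Algorithm.** The outer loop takes an inner method that gains at least $a$ bits per round.

> **Algorithm 2: Nested centering**
>
> **given:** a rate $a\in[1,\ell]$ and an inner method for centered problems at level $\kappa$.
>
> Let $K$ be the least power of two with $K\ge\ell/a$. Put $s(0)=K$ and $b_k=\lceil3a\,s(k)+\log(32\kappa)\rceil$.
>
> Set $\tilde w_0\leftarrow0$, and let $\tilde g_0$ be the average of $N$ plain $b_0$-bit calls at $0$.
>
> **for** $k=0$ **to** $K-1$:
> 1. If $k\ge1$, set $p\leftarrow k-s(k)$ and $\tilde g_k\leftarrow\tilde g_p+(b_k\text{-bit pass from }\tilde w_p\text{ to }\tilde w_k)$.
> 2. Let $\tilde w_{k+1}$ be the output of the inner method on the centered problem $(\tilde w_k,\tilde g_k,\kappa)$.
>
> **return** $\tilde w_K$

**Centering within a round.** When $\kappa$ is much larger than $N$, we nest the inner method too. An accelerated proximal loop reduces level $\chi$ to level about $N^2\log^2\chi$. It needs two $O(\log\chi)$-bit passes per subproblem, which cost no more than the subproblem does. The reduction loses only a constant factor, and it can be repeated. Lemmas 2 and 3 give the construction.

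**Theory.** Combining the two kinds of nesting gives our upper bound.

**Theorem 2.** *Algorithm 2 achieves $\mathbb E\Delta_f(\tilde w_K)\le\epsilon$ at the following costs.*

*(a) With the inner method of Theorem 1(a) and $a=1+\frac14\log(2+N/\kappa)$, it makes $O(P\ell)$ calls, of total cost*
$$O\Big(P\ell\log(2N\kappa)+N\ell\log\frac{\ell}{\log(2N)}\Big).$$
*For every $b\ge C\log(2N\kappa)$, only $O(N\ell/b)$ of these calls use $b$ or more bits.*

*(b) With a suitable inner method, its cost is at most $2^{O(\log^*\kappa)}\mathcal B$. If $\log\kappa\le(2N)^{O(1)}$, the cost is $O(\mathcal B)$.*

In particular, only a constant number of passes use $\Omega(\ell)$ bits. HALP makes $\Theta(\ell)$ such passes.

**Efficient implementation.** If the Hessians are Lipschitz, a centered call needs no special arithmetic. We magnify a tiny offset until it is visible at $O(b)$ bits, subtract two ordinary gradients, and scale the result back. Only the leading bits of the center are read. This also lets us account for all the arithmetic of the algorithm.

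**Theorem 3.** *Suppose that every $\nabla^2f_i$ is $M$-Lipschitz, where $M\ge1$.*

*(a) Using plain calls only, expected gap $\epsilon$ can be reached at expected cost $O(P\ell\log(2N\kappa M)+N\ell\log(\ell/\log 2N))$. This is $O(\mathcal B)$ when $\kappa,M\le(2N)^{O(1)}$.*

*(b) Suppose also that $\nabla f_i$ can be evaluated to error $2^{-b}$, at points with $O(b)$-bit fixed-point coordinates, in $\tilde O(db)$ bit operations. Then a randomized random-access machine finds a point with gap at most $\epsilon$, with probability at least $3/4$, in*
$$\tilde O\big(d\,(N+\sqrt{N\kappa})\,\ell\big)$$
*bit operations. Here $\tilde O$ hides powers of $\log(N\kappa dM\ell)$.*

Part (b) covers $\ell_2$-regularized logistic regression with bounded features, by fast multiplication and fast evaluation of the exponential [23]. If $\kappa\le N$ and the data are dense and given to $\ell$ bits, the time is nearly linear in the size of the input.

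## 5 Lower bound

We now show that both terms of $\mathcal B$ are necessary. The algorithm may be randomized, may query anywhere, and may do unlimited exact computation between calls.

**Theorem 4.** *For every $B\ge1$ there is a dimension $d\le\mathrm{poly}(N,\kappa,\ell,B)$ with the following property. Suppose that an algorithm has expected cost at most $B$ and expected gap at most $\epsilon$ on every instance in dimension $d$, for all admissible errors. Then there are a ridge regression instance and admissible errors on which, with probability at least $0.4$, it makes*

1. *at least $cP\ell$ calls with more than $\frac12\log N$ bits, and*
2. *at least $c\ell/b$ calls to $f_i$ with $b$ or more bits, for every $i$ and every integer $b\in[\log(2N),c\ell]$.*

*Moreover, $B=\Omega(\mathcal B)$.*

**Discussion.** In the hard instance, each $f_i$ is the squared loss on a block of Gaussian data. Each block is a sum of independent bit planes, and a $b$-bit call makes progress on only the first $b-\frac12\log N$ of them. If plane $j$ of block $i$ was last consulted when the error was $r$, the error cannot fall much below $2^{-j}r/\mathrm{poly}(N)$ until that plane is consulted again. This gives item 2, which matches the count in Theorem 2(a). Averaging the same inequality over the blocks gives item 1.

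**Unbiased rounding.** HALP rounds stochastically. The bound $B=\Omega(\mathcal B)$ also holds for algorithms that are only required to work when the errors are conditionally unbiased, by randomized telescoping [24].

To simulate an unbiased $b$-bit call with tolerance $\tau$, repeat the call with $b+2,b+3,\dots$ bits to get $v_0,v_1,\dots$. After each $v_j$ with $j\ge1$, stop with probability $\frac12$. If we stop at $J$, return $v_0+2^J(v_J-v_{J-1})$. Its mean telescopes to the exact value, its error is at most $\tau/4+3\tau/4$, and its expected cost is $O(b)$.

## 6 Conclusion

Nested centering lowers the cost of high-accuracy training from quadratic to nearly linear in the number of bits of accuracy. It is optimal up to a constant unless $\log\kappa$ is superpolynomial in $N$. We have not determined whether the factor $2^{O(\log^*\kappa)}$ is needed in that remaining range. The lower bound concerns gradient access with normwise errors in high dimension. Methods that exploit low dimension or short integer data can be faster.

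## References

[1] C. De Sa, M. Leszczynski, J. Zhang, A. Marzoev, C. Aberger, K. Olukotun, C. Ré. High-accuracy low-precision training. arXiv:1803.03383, 2018.

[2] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[3] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[4] R. Hannah, Y. Liu, D. O'Connor, W. Yin. Breaking the span assumption yields fast finite-sum minimization. NeurIPS, 2018.

[5] G. Lan, Y. Zhou. An optimal randomized incremental gradient method. arXiv:1507.02000, 2015.

[6] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[7] K. Zhou, F. Shang, J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. ICML, 2018.

[8] C. Song, Y. Jiang, Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. NeurIPS, 2020.

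[9] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.

[10] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[11] G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

[12] G. Van Dessel, F. Glineur. Optimal inexactness schedules for tunable oracle-based methods. Optim. Methods Softw., 2024.

[13] A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

[14] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.

[15] A. Basu, P. Kerger, M. Molinaro. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082, 2025.

[16] A. Kiełbasiński. Iterative refinement for linear systems in variable-precision arithmetic. BIT, 1981.

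[17] M. Fischer, L. Stockmeyer. Fast on-line integer multiplication. J. Comput. Syst. Sci., 1974.

[18] M. Ghadiri, R. Peng, S. Vempala. The bit complexity of efficient continuous optimization. arXiv:2304.02124, 2023.

[19] J. Kelner. Solving linear systems in $\tilde O(mn\log(\kappa/\epsilon))$ bit operations. arXiv:2609.38101, 2026.

[20] M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386, 2018.

[21] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[22] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[23] R. Brent. Fast multiple-precision evaluation of elementary functions. J. ACM, 1976.

[24] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.

[25] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1, 2001.

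[26] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

## Appendix: Proofs

### A.1 Upper bounds

We first prove five lemmas and then deduce Theorems 1–3. For a random vector $\xi$, write $|\xi|_2=(\mathbb E\|\xi\|^2)^{1/2}$.

**Lemma 1.** *Consider one inner step of Algorithm 1, with the exact vector $v=\nabla F_i(y)-\nabla F_i(x)+\nabla F(x)$ and $z^+=\Pi_\Omega(z-\eta v)$. Let*
$$\psi(u)=\Delta_F((1-\theta)x+\theta u)+\tfrac\theta{2\eta}\|u-x^*\|^2.$$
*Then $\mathbb E_i\psi(z^+)\le(1-\theta)\Delta_F(x)+\frac\theta{2\eta}\|z-x^*\|^2$.*

*Proof.* Put $u=z^+-z$, and note that $\theta\eta=(1-\theta)/4$. Smoothness and the projection inequality give
$$F(y+\theta u)\le F(y)+\theta\langle\nabla F(y),u\rangle+\theta^2\|u\|^2,$$
$$2\eta\langle v,z^+-x^*\rangle\le\|z-x^*\|^2-\|z^+-x^*\|^2-\|u\|^2.$$
Since $\theta^2\le\theta/(4\eta)$, these combine to
$$\psi(z^+)-\tfrac\theta{2\eta}\|z-x^*\|^2\le\Delta_F(y)+\theta\langle v,x^*-z\rangle+\theta\langle\nabla F(y)-v,u\rangle-\tfrac\theta{4\eta}\|u\|^2 .$$

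The last two terms total at most $\theta\eta\|v-\nabla F(y)\|^2$. Let $D=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. Convexity and smoothness of the $F_i$ give
$$\mathbb E_i\|v-\nabla F(y)\|^2\le\mathbb E_i\|\nabla F_i(y)-\nabla F_i(x)\|^2\le4D.$$
So those two terms contribute at most $(1-\theta)D$ in expectation.

For the first two terms, use $\mathbb E_iv=\nabla F(y)$ and $\theta(x^*-z)=\theta(x^*-y)+(1-\theta)(x-y)$. By convexity, they contribute at most $(1-\theta)(\Delta_F(x)-D)$. ∎

A *solver at level $\chi$* is a method that satisfies (3) on every centered problem at that level. By strong convexity, its output satisfies
$$|x-x^*|_2\le\|\tilde w-x^*\|/100,\qquad\mathbb E\Delta_F(x)\le10^{-4}\Delta_F(\tilde w).$$
Put $U(\chi)=(\sqrt{N\chi}+N\log(2N\chi))\log(2N)$. Let $\omega(\chi)$ be the infimum of the numbers $\omega\ge1$ such that every level $\chi'\le\min(\chi,\kappa)$ has a solver of cost at most $\omega U(\chi')$. We will use that
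$$\sqrt{\chi/N}\ge(N\chi)^{1/6}\quad\text{when }\chi\ge N^2. \tag{4}$$

**Lemma 2.** *Let $G$ be a centered problem with center $y$ and level $\chi'=2^S\ge\max(4,N^2)$, where $S$ is an integer. At cost $O(\omega(\chi')\sqrt{N\chi'}\log 2N)$ one can find $x$ with $|\nabla G(x)|_2\le|x-y|_2/(9\chi')$.*

*Proof.* Put $\lambda=1/\chi'$, $G_0=G$ and $x_0=y$. For $s=0,\dots,S-1$, apply a solver to $G_s$ to get $x_{s+1}$. Then an $(S+10)$-bit pass from $x_s$ to $x_{s+1}$ gives $\nabla G_s(x_{s+1})+\xi_s$, where $\xi_s$ is its error. Define
$$G_{s+1}(w)=G_s(w)+\tfrac{2^s\lambda}2\|w-x_{s+1}\|^2+\langle\xi_s,w\rangle .$$
This is a centered problem with center $x_{s+1}$ and level $2^{-s-1}\chi'$. Its gradient at the center is the vector just computed. The total cost is $O(\omega(\chi')\sum_sU(2^{-s}\chi')+NS^2)$, which has the stated order by (4).

Let $d_s=|x_s-\arg\min G_s|_2$. Then $|x_{s+1}-x_s|_2\le2d_s$, so $|\xi_s|_2\le\lambda d_s/500$. Adding the quadratic does not move the minimizer farther from $x_{s+1}$. Adding the linear term moves it by at most $\|\xi_s\|/\lambda$. Hence $d_{s+1}\le d_s/50$, and therefore $|x_S-x_{s+1}|_2\le\frac2{49}50^{-s}d_0$. Now
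$$\nabla G(x_S)=\nabla G_S(x_S)-\sum_{s<S}2^s\lambda(x_S-x_{s+1})-\sum_{s<S}\xi_s .$$
The first term has $|\cdot|_2$-norm at most $2d_S\le2\cdot25^{-S}\lambda d_0$. The other two have norms at most $0.05\lambda d_0$ and $0.01\lambda d_0$. Thus $|\nabla G(x_S)|_2\le\lambda d_0/10$.

Strong convexity gives $d_0\le|x_S-y|_2+|\nabla G(x_S)|_2/\lambda$. So $d_0\le\frac{10}9|x_S-y|_2$, and we return $x_S$. ∎

**Lemma 3.** *For $1\le\chi\le\kappa$, we have $\omega(\chi)\le C\,\omega(64N^2\log^2(2\chi))$.*

*Proof.* Let $\chi'$ be the least power of two that is at least $16N^2\log^2(2\chi)$. It is nondecreasing in $\chi$, and levels below $2\chi'$ are already covered by the right side. So it suffices, when $\chi\ge2\chi'$, to build a solver at level $\chi$ of cost $O(\omega(\chi')\sqrt{N\chi}\log2N)$.

Let $F$ be the given problem and $R=\|\tilde w-x^*\|$. Set
$$\rho=\frac1{\chi'}-\frac1\chi\ge\frac1{2\chi'},\qquad a_t=\frac t{2\rho},\qquad A_t=\frac{t(t+1)}{4\rho},\qquad T=\lceil300\sqrt{\rho\chi}\rceil .$$
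Start from $x_0=z_0=\tilde w$. For $t=1,\dots,T$ do the following, with passes of $b=\lceil C\log\chi\rceil$ bits.

1. Put $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$. A pass from $\tilde w$ gives $\nabla F(y_t)+\xi_t$.
2. Apply Lemma 2 to $G(w)=F(w)+\frac\rho2\|w-y_t\|^2+\langle\xi_t,w\rangle$, which has center $y_t$ and level $\chi'$. Call the result $x_t$.
3. Put $v=\nabla F(x_t)$. A pass from $\tilde w$ gives $v+\xi_t'$. Set $z_t=z_{t-1}-a_t(v+\xi'_t)$.

The cost is as required, because $T=O(\sqrt{\chi/\chi'})$ and $N\log\chi\le\sqrt{N\chi'}$.

Let $\Phi_t=A_t\Delta_F(x_t)+\frac12\|z_t-x^*\|^2$. Let $\hat\Phi_t$ be the same expression with $z_t$ replaced by $z_{t-1}-a_tv$. Convexity at $x_t$ gives
$$A_t\Delta_F(x_t)\le A_{t-1}\Delta_F(x_{t-1})+A_t\langle v,x_t-y_t\rangle+a_t\langle v,z_{t-1}-x^*\rangle.$$
Using $\rho a_t^2\le A_t$, we obtain
$$\hat\Phi_t-\Phi_{t-1}\le A_t\langle v,x_t-y_t\rangle+\frac{A_t}{2\rho}\|v\|^2=\frac{A_t}{2\rho}\Big(\|\nabla G(x_t)-\xi_t\|^2-\rho^2\|x_t-y_t\|^2\Big).$$
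Lemma 2, applied conditionally on the past, now gives $\mathbb E\hat\Phi_t\le\mathbb E\Phi_{t-1}+(A_t/\rho)|\xi_t|_2^2$.

We show by induction that $\mathbb E\Phi_t\le\frac12R^2(1+t/T)$. This holds at $t=0$. Note that $T$, $a_t$, $A_t$ and $1/\rho$ are polynomially bounded in $\chi$, and that $A_t\ge1$ for $t\ge1$.

The hypothesis at $t-1$ and strong convexity give $|y_t-\tilde w|_2\le3\sqrt\chi R$. So $|\xi_t|_2\le3\cdot2^{-b}\sqrt\chi R$, and
$$\mathbb E\hat\Phi_t\le\mathbb E\Phi_{t-1}+R^2/(4T)\le R^2.$$
This in turn gives $|x_t-\tilde w|_2\le3\sqrt\chi R$, so the same bound holds for $|\xi'_t|_2$. Hence
$$\mathbb E\Phi_t-\mathbb E\hat\Phi_t\le2Ra_t|\xi_t'|_2+a_t^2|\xi'_t|_2^2\le R^2/(4T),$$
which completes the induction. Finally, $\mathbb E\Delta_F(x_T)\le R^2/A_T\le4\rho R^2/T^2$, which implies (3). ∎

**Lemma 4.** *Let $q=2^{-a}$ and $\delta_k=q^{k+2s(k)}/\sqrt{8\kappa}$. Suppose that the inner method guarantees $\mathbb E\Delta_F(x)\le\frac{q^2}8\Delta_F(\tilde w)$. Then Algorithm 2 satisfies*
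$$\mathbb E\Delta_f(\tilde w_k)\le q^{2k}\quad(k\le K),\qquad|\tilde g_k-\nabla f(\tilde w_k)|_2\le\delta_k\quad(k<K),$$
*even if each $\tilde g_k$ has a further rounding error of at most $\delta_k/4$. Its calls outside the inner method cost $O(N\ell\log(2\ell/a)+N(\ell/a)\log\kappa)$.*

*Proof.* Both bounds hold for $k=0$, and we proceed by induction.

Suppose that the gap bound holds up to $k\ge1$ and the gradient bound holds below $k$. Write $s=s(k)$ and $p=k-s$. Strong convexity gives $|\tilde w_k-\tilde w_p|_2\le\sqrt{8\kappa}\,q^p$. So the error of the pass has $|\cdot|_2$-norm at most
$$\frac{q^{3s}}{32\kappa}\sqrt{8\kappa}\,q^{k-s}=\frac{\delta_k}4 .$$
Also $s(p)\ge2s$, so $p+2s(p)\ge k+3s$ and $\delta_p\le\delta_k/2$. Adding the inherited error, the error of the pass and the rounding error gives the gradient bound at $k$.

Next, round $k$ works on $F=f+\langle\xi,\cdot\rangle$, where $\xi=\tilde g_k-\nabla f(\tilde w_k)$. For every $w$,
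$$\Delta_F(w)\le\Delta_f(w)+\|\xi\|\,\|w-x^*\|\le\Delta_f(w)+\|\xi\|\sqrt{2\kappa\Delta_F(w)}.$$
Hence $\Delta_F\le2\Delta_f+2\kappa\|\xi\|^2$. The same holds with $F$ and $f$ exchanged. Therefore
$$\mathbb E\Delta_f(\tilde w_{k+1})\le\tfrac{q^2}4\big(2q^{2k}+2\kappa\delta_k^2\big)+2\kappa\delta_k^2\le q^{2k+2}.$$

The cost bound follows from $\sum_{k<K}s(k)=K+\frac K2\log K$ and $K\le2\ell/a$. ∎

**Lemma 5.** *Let $\nabla^2f_i$ be $M$-Lipschitz with $M\ge1$, let $z=y-x\ne0$, and put $\rho=2^{-b-2}/M$. Let $t\ge1$ be the least power of two with $t\|z\|\ge\rho$. If both gradients are computed to error $2^{-b-2}\rho$, then $(\nabla f_i(x+tz)-\nabla f_i(x))/t$ is a valid answer to the $b$-bit centered call.*

*Proof.* The evaluation errors contribute at most $2^{-b-1}\rho/t\le2^{-b-1}\|z\|$. If $t=1$ there is no other error. If $t>1$, then $t\|z\|<2\rho$. By Taylor's theorem, the exact quotient and $\nabla f_i(y)-\nabla f_i(x)$ are then both within $M\rho\|z\|=2^{-b-2}\|z\|$ of $\nabla^2f_i(x)z$. ∎

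**Proof of Theorem 1.** Sum Lemma 1 over an epoch, multiply by $A^+/(4N)$, and apply Jensen's inequality to the average of the $x_t$. We have $A^+(1-\theta)=A$ and $A^+\theta/(2\eta)=2N$. So with exact arithmetic, the potential $A\Delta_F(x)+\frac12\|z-x^*\|^2$ does not increase in expectation over an epoch.

Now include the errors. All points lie in $\Omega$, so each computed $v$ is within $O(2^{-b}r)$ of the exact one. The quantities $S$, $A$, $\eta$ and $1/\eta$ are at most $\mathrm{poly}(2N\chi)$ throughout. Each computed $z$ is therefore within $2^{-b}r\,\mathrm{poly}(2N\chi)$ of the exact update from the same state. On $\Omega$, both $\psi$ and $F$ are Lipschitz with constant $r\,\mathrm{poly}(2N\chi)$.

Over the whole run, the errors thus add at most $2^{-b}r^2\,\mathrm{poly}(2N\chi)$ to the potential. Since $r^2\le4\chi^2\|\tilde g\|^2\le16\chi^2\Delta_F(\tilde w)$, this is at most $\Delta_F(\tilde w)$ when $C$ is large. Writing $A_s$ for the weight after $s$ epochs, we get
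$$A_S\,\mathbb E\Delta_F(x)\le(A_0+1)\Delta_F(\tilde w)+\tfrac12\|\tilde w-x^*\|^2.$$

In case (a), the right side is at most $3\chi\Delta_F(\tilde w)$, and $A_S\ge S\sqrt{\chi N}$. This gives the claim.

In case (b), the right side is at most $3\|\tilde w-x^*\|^2$, so we need $A_S\ge6\cdot10^4\chi$. While $A\le N$, each epoch at least doubles $A$. After that, each epoch increases $\sqrt A$ by at least $\sqrt N/3$. So $S=O(\log(2N)+\sqrt{\chi/N})$ suffices. ∎

**Proof of Theorem 2.** (a) With the stated $a$, the contraction factor in Theorem 1(a) equals $q^2/8$. Lemma 4 then gives expected gap at most $q^{2K}\le\epsilon$. There are $O(K(N+\sqrt{N\kappa}))=O(P\ell)$ calls, and the inner ones use $O(\log(2N\kappa))$ bits each. For the outer cost, use Lemma 4 together with $N/a=O(P)$ and
$$\log\frac{2\ell}a\le\log\frac\ell{\log(2N)}+\frac{2\log(2N)}a. \tag{5}$$
A call with at least $b\ge C\log(2N\kappa)$ bits must be an outer call with $s(k)\ge b/(6a)$. There are $O(\ell/b)$ such $k$.

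(b) If $\kappa\le N^2$, use part (a). Otherwise take $a=1$, and use a solver at level $\kappa$ as the inner method. By Lemma 4, (4) and (5), the cost is $O(\omega(\kappa)\mathcal B)$.

It remains to bound $\omega(\kappa)$. Put $u=\max(1,\log(2\chi)/\log(2N))$. Theorem 1(b) gives $\omega(\chi)=O(u)$. Lemma 3 loses a constant factor and replaces $u$ by a number that is at most
$$9+\frac{2\log u}{\log(2N)}.$$
Starting from $\chi=\kappa$, we reach $u\le20$ after $O(\log^*\kappa)$ applications. If $\log\kappa\le(2N)^{O(1)}$, a single application gives $u=O(1)$. ∎

**Proof of Theorem 3.** (a) Use Theorem 2(a). By Lemma 5, each $b$-bit centered call can be replaced by two plain calls with $2b+\log M+\log(1+\|x\|+\|y\|)+O(1)$ bits. Lemma 4 gives
$$|\tilde w_k-w^*|_2\le\sqrt{2\kappa}\,q^k,\qquad|\tilde g_k|_2\le\sqrt{8\kappa}\,q^k. \tag{6}$$
The outer calls are made at centers, and the inner calls of round $k$ are made within $2\kappa\|\tilde g_k\|$ of $\tilde w_k$. By Jensen's inequality, each of the $O(P\ell)$ calls has expected cost $4b+O(\log(\kappa M))$.

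(b) Run Algorithm 2 with $a=1$, target $\epsilon/8$, and the inner method of Theorem 1(a). Let $h=\lceil C\log(2N\kappa dM\ell)\rceil$, and abort if $\|\tilde g_k\|>2^{h-k}$ for some $k$. All the roundings below are allowed by Theorem 1 and Lemma 4. For the analysis, continue an aborted run in exact arithmetic. By (6) and Markov's inequality, the probability of aborting is at most $1/8$. The probability of a final gap above $\epsilon$ is also at most $1/8$.

*Inner arithmetic.* If $\tilde g_k=0$, the inner method returns its center. Otherwise choose $r$ to be a power of two. Store gradients, and offsets from $\tilde w_k$, as multiples of $2^{-O(h)}r$, rounding offsets inward so that they stay in $\Omega$. Apart from its call, a step takes $\tilde O(d)$ bit operations.

*Centers.* We store only the increments $u_k=\tilde w_{k+1}-\tilde w_k$. Each is a vector of $O(h)$-bit integers times a power of two, and $\|u_k\|\le2^{2h-k}$. A sum of $n$ increments, kept to a window of $O(n+h)$ binary places, takes $\tilde O(dn)$ operations. To see this, accumulate positive and negative entries separately, so that carries have constant amortized cost.

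*Calls.* Because gradients are Lipschitz, Lemma 5 needs $x$ and $tz$ only to absolute error $2^{-O(b+h)}$. The first $O(b+h)$ increments determine any center to this accuracy. So a $b$-bit centered call takes $\tilde O(db)$ operations.

*Outer passes.* In round $k$, round $\tilde w_k-\tilde w_p$, $\tilde g_p$, the answers and $\tilde g_k$ to multiples of $2^{-k-2s(k)-h}$. This adds an error of at most $\delta_k/4$. For $k\ge1$, all these vectors have norm at most $2^{O(h)-k+s(k)}$, so only $O(s(k)+h)$ bits of each entry are involved. The pass takes $\tilde O(Nd\,s(k))$ operations. The plain calls at $k=0$ obey the same bound.

Summing over the $K=O(\ell)$ rounds, and adding up the increments once at the end, gives the claim. ∎

### A.2 Lower bound

We use two facts about a standard Gaussian matrix $\Gamma\in\mathbb R^{n\times p}$ with $n\ge p$.

- **(G1)** [25, Theorem II.13]. With probability at least $1-2e^{-t^2/2}$, all singular values of $\Gamma$ lie within $\sqrt p+t$ of $\sqrt n$.
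- **(G2)** [26, Theorem 3.2.11]. If a fixed $Q\in\mathbb R^{p\times k}$ has orthonormal columns, then $(Q^T(\Gamma^T\Gamma)^{-1}Q)^{-1}$ is distributed as the Gram matrix of the columns of a standard Gaussian $(n-p+k)\times k$ matrix.

**The instance.** For a large constant $C_1$, put
$$\lambda=\frac{18N}\kappa,\quad\gamma=\min(1,\sqrt\lambda),\quad H=\lceil\ell\rceil,\quad n=\lceil C_1\kappa NHB\rceil,\quad d=\Big\lceil\frac{Nn}{1+\gamma}\Big\rceil .$$
Then $d\le Nn\le2d$ and $\gamma^2n\ge C_1NHB$.

For $i\le N$ and $j\le H$, let $G_{ij}\in\mathbb R^{n\times d}$ be independent matrices with i.i.d. $\mathcal N(0,1/d)$ entries. Set $\alpha_j^2=3\cdot4^{-j}$ for $j<H$, and $\alpha_H^2=4^{1-H}$. Thus $\sum_{j>h}\alpha_j^2=4^{-h}$ for $0\le h<H$. Fix a unit vector $e$ and define
$$X_i=\sum_{j=1}^H\alpha_jG_{ij},\qquad f_i(w)=\frac1{36}\|X_iw\|^2+\frac\mu2\|w-e\|^2 .$$
Let $X$ be the matrix obtained by stacking the $X_i$. The minimizer satisfies
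$$(X^TX+\lambda I)w^*=\lambda e. \tag{7}$$
By (G1), $\|X\|\le3$ except with probability $2e^{-cn}$. In that case the instance satisfies our assumptions, and $1\ge\|w^*\|\ge\lambda/(9+\lambda)\ge1/\kappa$.

**The errors.** We maintain subspaces $V_{ij}\subseteq\mathbb R^d$ and $J_i\subseteq\mathbb R^n$, all initially zero. Consider a $b$-bit call to $f_i$. Its *query vector* is $z=y-x$ for a centered call, and $z=x$ for a plain call. Its *depth* $h$ is $b-\lfloor\frac12\log N\rfloor$, clipped to $[0,H]$. We answer it as follows.

1. For each $j\le h$, add $z$ to $V_{ij}$, reveal $G_{ij}z$, and add that vector to $J_i$.
2. Reveal $G_{ij}^Tv$ for all $v\in J_i$ and all $j\le H$.
3. Return $\frac1{18}X_i^T\Pi_{J_i}X_iz+\mu z$, subtracting $\mu e$ if the call is plain.

The answer is determined by what has been revealed. Fix the algorithm's random choices, and stop it before its cost exceeds $4B$. It then makes $T\le4B$ calls.

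Each revealed product is chosen as a function of the earlier ones. Rotation invariance and induction on the number of products therefore give the following.

> **(F)** Conditionally on everything revealed, the maps $\Pi_{J_i^\perp}G_{ij}|_{V_{ij}^\perp}$ are independent, with i.i.d. $\mathcal N(0,1/d)$ entries in orthonormal bases. Also, $\Pi_{J_i^\perp}G_{ij}$ vanishes on $V_{ij}$.

**Lemma 6.** *Except with probability $CBe^{-cn}$, we have $\|X\|\le3$ and all $T$ answers are admissible.*

*Proof.* If $\|X\|\le3$, the error of an answer is at most $\frac16\|\Pi_{J_i^\perp}X_iz\|$. By (F), this vector is zero when $h=H$. Otherwise it is a centered isotropic Gaussian in at most $n$ dimensions, with variance at most $4^{-h}\|z\|^2/d$ per coordinate. Except with probability $e^{-n/2}$, its norm is at most
$$2\sqrt{n/d}\;2^{-h}\|z\|\le3\cdot2^{-b}\|z\|.$$
Here we used $n/d\le2/N$ and $2^{-h}\le2^{-b}\sqrt N$. A union bound over the calls finishes the proof. ∎

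For $0\le t\le T$, let $\mathcal K_t$ be the span of $e$, the first $t+1$ query vectors, and all vectors $G_{ij}^Tv$ revealed in the first $t$ calls. The output counts as query vector $T+1$; if the run was stopped, the refused query does. Put $\mathcal K_{-1}=\{0\}$ and
$$r_t=\operatorname{dist}(w^*,\mathcal K_t).$$
This sequence is nonincreasing.

Let $\tau_{ij}(t)$ be the last of the first $t$ calls that went to $f_i$ and had depth at least $j$, or $0$ if there is none. After $t$ calls, $V_{ij}\subseteq\mathcal K_{\tau_{ij}(t)-1}$.

**Lemma 7.** *There is a number $\beta\in(0,1)$, depending only on $N$ and $\kappa$, with $\log(1/\beta)\le CN/P$, such that the following holds. Except with probability $CNBe^{-c\gamma^2n}$, for all $0\le t\le T$,*
$$r_t^2\ge\frac\beta N\sum_{i=1}^N\sum_{j=1}^H\alpha_j^2\,r^2_{\tau_{ij}(t)-1}. \tag{8}$$

*Proof.* Fix $t$ and condition on the history of the first $t$ calls. Write $\mathcal K=\mathcal K_t$ and $J=\bigoplus_iJ_i$. Both have dimension $O(HB)$. By the choice of $C_1$, this is as small a fraction of $\gamma n$ and of $\gamma d$ as we wish. Define
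$$Y=\Pi_{J^\perp}X|_{\mathcal K^\perp},\qquad Z=\Pi_{J^\perp}X|_{\mathcal K}.$$
Every $V_{ij}$ lies in $\mathcal K$, so (F) shows that $Y$ and $Z$ are independent. It also shows that $Y$ is an $n'\times d'$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries, where $\gamma d/2\le n'-d'\le2\gamma d$.

Since $X^TJ\subseteq\mathcal K$, the matrix $X$ maps $\mathcal K^\perp$ into $J^\perp$. Write $w^*=u+u^\perp$ with $u\in\mathcal K$ and $u^\perp\in\mathcal K^\perp$. Projecting (7) onto $\mathcal K^\perp$ gives
$$u^\perp=-(Y^TY+\lambda I)^{-1}Y^TZu. \tag{9}$$
The vector $u$ depends on $Y$ and $Z$, so we bound the right side uniformly over $\mathcal K$. Each use of (G1) below fails with probability at most $2e^{-c\gamma^2n}$.

*The map $Z$.* By (F), block $i$ of $Z$ has at least $n/2$ independent centered Gaussian rows. Their covariance is $\frac1d\sum_j\alpha_j^2\Pi_{\mathcal K\cap V_{ij}^\perp}$. Apply (G1) to each block and use $n/d\ge1/N$. For all $u\in\mathcal K$, this gives
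$$\|Zu\|^2\ge\frac1{4N}\sum_{i,j}\alpha_j^2\operatorname{dist}(u,V_{ij})^2. \tag{10}$$

*The map $Y$.* Condition also on $Z$, and let $\mathcal R$ be its range. By (G1), the singular values of $Y$ lie in $[\gamma/10,3]$, and $\|Y^Tv\|\ge\|v\|/2$ for all $v\in\mathcal R$.

Write $Y=OW^{1/2}$ with $W=Y^TY$. Then $\|O^Tv\|\ge\|v\|/6$ on $\mathcal R$. By rotation invariance, $O$ is independent of $W$. Given $O$, let the columns of $Q$ be an orthonormal basis of $O^T\mathcal R$. By (G2) and (G1), $\|(Q^TW^{-1}Q)^{-1}\|\le9\gamma$. Hence for all $v\in\mathcal R$,
$$\|W^{-1}Y^Tv\|^2=\|W^{-1/2}O^Tv\|^2\ge\frac{\|v\|^2}{324\gamma}.$$
Since $W\succeq(\gamma^2/100)I$, replacing $W^{-1}$ by $(W+\lambda I)^{-1}$ shrinks the norm by a factor of at most $1+100\lambda/\gamma^2$.

*Combining the bounds.* For $u=\Pi_{\mathcal K}w^*$, Pythagoras' theorem gives
$$\operatorname{dist}(u,V_{ij})^2=\operatorname{dist}(w^*,V_{ij})^2-r_t^2\ge r^2_{\tau_{ij}(t)-1}-r_t^2.$$
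Together with (9) and (10), this yields
$$r_t^2\ge\frac mN\sum_{i,j}\alpha_j^2\big(r^2_{\tau_{ij}(t)-1}-r_t^2\big),\qquad m=\frac1{1296\,\gamma\,(1+100\lambda/\gamma^2)^2}.$$
Since $\sum_j\alpha_j^2=1$, this is (8) with $\beta=m/(1+m)$.

If $\lambda\le1$, then $\log(1/\beta)=\log(1+1/m)\le C\sqrt\lambda$. If $\lambda>1$, it is at most $C\log(2+\lambda)$. Both bounds are $O(N/P)$. A union bound over $t\le4B$ finishes the proof. ∎

**Proof of Theorem 4.** For large $C_1$, the conclusions of Lemmas 6 and 7 hold together with probability at least $0.9$. To make the errors always admissible, return the exact value whenever the rule above would violate the tolerance. On the event just described, this does not change the first $T$ answers.

On every valid instance, Markov's inequality shows that the algorithm has cost at most $4B$ and gap at most $4\epsilon$ with probability at least $1/2$. So all these events hold together with probability at least $0.4$. By averaging, this remains true for some fixed choice of the $G_{ij}$.

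Consider such a run. It is not stopped, and its output lies in $\mathcal K_T$, so $r_T^2\le8\kappa\epsilon$. Since $r_{-1}=\|w^*\|\ge1/\kappa$,
$$r_T^2\le8\kappa^3\epsilon\,r_{-1}^2\le2^{-\ell/2}r_{-1}^2. \tag{11}$$
Note also that $\log(1/\beta)\le CN/P=O(\log2N)$.

*Item 1.* Let $t_1<\dots<t_{T'}$ be the calls of positive depth. Each uses more than $\frac12\log N$ bits. Define a nonincreasing sequence by
$$R_k=r_{-1}^2\ \ (k<0),\qquad R_k=r^2_{t_{k+1}-1}\ \ (0\le k<T'),\qquad R_{T'}=r_T^2.$$
We have $\tau_{ij}(t)\le\tau_{i1}(t)$, and the nonzero values $\tau_{i1}(t)$ are distinct for different $i$. So (8) implies
$$R_k\ge\frac\beta N\sum_{s=1}^NR_{k-s}\qquad(0\le k\le T').$$
Put $\rho=\beta^{2/(N+1)}$. The AM–GM inequality gives $\frac\beta N\sum_{s=1}^N\rho^{-s}\ge1$. By induction, $R_k\ge\rho^{k+N}r_{-1}^2$ for $-N\le k\le T'$. Comparing with (11), and using that $C_0$ is large,
$$T'\ge\frac{N\ell}{4\log(1/\beta)}-N\ge cP\ell .$$

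*Item 2.* Fix $i$ and $j\le H$. Let $m_{ij}$ be the number of calls to $f_i$ of depth at least $j$. Each of them uses at least $j$ bits. Keeping a single term of (8) gives
$$r_t^2\ge\frac{\beta4^{-j}}N\,r^2_{\tau_{ij}(t)-1}.$$
Apply this $m_{ij}+1$ times, starting at $t=T$ and moving from $t$ to $\tau_{ij}(t)-1$, until the index is $-1$. Comparing with (11),
$$m_{ij}+1\ge\frac{\ell/2}{2j+\log(N/\beta)}.$$
Hence $m_{ij}\ge c\ell/j$ for all integers $j\in[\log(2N),c\ell]$.

*Total cost.* By item 1, the run costs $\Omega(P\ell\log2N)$. Every call costs at least its depth, so by item 2 the run also costs at least
$$\sum_{i,j}m_{ij}\ge cN\ell\sum_{\log(2N)\le j\le c\ell}\frac1j=\Omega\Big(N\ell\log\frac\ell{\log(2N)}\Big).$$
Its cost is at most $4B$, and therefore $B=\Omega(\mathcal B)$. ∎
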